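# THE LIKELIHOOD FOR SELECTION UNDER k-ALLELE MODELS IS UNIMODAL ONCE THE SAMPLE EXCEEDS ABOUT 4k² GENES

Claude

*Autonomous unpublished manuscript*

When population allele frequencies are observed, the log likelihood for the intensity of symmetric overdominance is concave, and the maximum likelihood estimate is infinite at a single point of data space. We ask what remains of this when only a sample of $n$ genes is observed. With $k$ alleles, the answer changes at $n\approx4k^2$. For large $n\ge(4+\varepsilon)k^2$, every sample has a unimodal likelihood, and the estimate is infinite exactly when Pearson's statistic is at most $k-1$. The constant 4 is sharp. Below it, infinite selection can be a local maximum while a finite intensity is exponentially more likely. When $n/k^2$ is small, the log likelihood can approximate any prescribed shape and have any number of local maxima. In contrast, the corresponding likelihood for the mutation rate is known to be unimodal at every sample size.

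**1. Introduction.** The variant forms of a gene at a locus are its *alleles*. An individual with two different alleles is a *heterozygote*, and *symmetric overdominance* is the selective scheme in which all heterozygotes have the same advantage over all homozygotes. It pushes the population frequencies $x_1,\dots,x_k$ of the $k$ alleles toward equality, and so pushes the *homozygosity* $\sum x_i^2$ toward its minimum $1/k$. In the Wright–Fisher diffusion with symmetric mutation, the frequencies have stationary density [Wright (1949)]

$$
f_{\rm Sel}(\mathbf x|\theta,\sigma)\ \propto\ e^{-\sigma\sum x_i^2}(x_1\cdots x_k)^{\theta/k-1}.\tag{1}
$$

Here $\sigma\ge0$ is the scaled selection intensity. The scaled mutation rate $\theta>0$ is taken to be known.

Buzbas and Joyce (2009) studied the maximum likelihood estimate (MLE) of $\sigma$ when $\mathbf x$ itself is observed. They showed that the score is strictly decreasing, and that the MLE diverges as $\mathbf x$ approaches $(1/k,\dots,1/k)$. They also pointed out that observing $\mathbf x$ is an idealization. Actual data are the allele counts $n_1,\dots,n_k$ in a sample of $n$ genes. Up to an additive constant, their log likelihood is

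$$
\ell(\sigma)=\log E_{\rm Sel}\big(X_1^{n_1}\cdots X_k^{n_k}\,\big|\,\theta,\sigma\big).\tag{2}
$$

This function has a finite limit $\ell(\infty)$, and we maximize it over $[0,\infty]$. It is a difference of two convex functions, so the argument for population data no longer applies. Is it still unimodal? Which samples take the place of the singular point?

The likelihood (2) and its infinite-alleles limit have been expanded near neutrality [Watterson (1977)], approximated under strong selection [Grote and Speed (2002)] and computed numerically [Donnelly, Nordborg and Joyce (2001), Joyce, Genz and Buzbas (2012)]. We know of no theorem on its number of maxima. The closest result concerns the other parameter of (1). Let

$$
\chi^2=\frac kn\sum_{i=1}^k\Big(n_i-\frac nk\Big)^2
$$

be Pearson's statistic. When $\sigma=0$ and $n\ge 2$, the likelihood for $\theta$ is unimodal, and its maximum is at infinity exactly when $\chi^2\le k-1$. This was conjectured by Good (1965) and proved by Levin and Reeds (1977), from an explicit product formula and the variation diminishing property of the Laplace transform. Mutation and overdominance both equalize frequencies, so one might expect the same theorem for $\sigma$. We show that it holds above a sample size asymptotic to $4k^2$, and that this threshold is sharp.

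Section 2 states the threshold. Section 3 describes the likelihood below it. Section 4 gives examples, and Section 5 discusses consequences and limitations. The proofs are in the appendices.

**2. Uniqueness of the MLE.** For any fixed sample, as $\sigma\to\infty$,

$$
\ell(\sigma)=\ell(\infty)+\frac{nk}{4\sigma}\big(\chi^2-(k-1)\big)+O(\sigma^{-2}).\tag{3}
$$

This is an instance of the usual score for overdispersion [Cox (1983)], and it is derived in Appendix A.1. It shows that $\chi^2>k-1$ always gives a finite MLE. The opposite inequality, $\chi^2\le k-1$, can be written

$$
\sum_i\frac{n_i(n_i-1)}{n(n-1)}\le\frac1k .
$$

Thus it says that the unbiased estimate of homozygosity is at or below the smallest value a population can have.

Call a sample *regular* if the local test (3) describes its whole likelihood, in the following sense.

- If $\chi^2\le k-1$, then $\ell'>0$ on $(0,\infty)$, so that $\hat\sigma=\infty$.
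- If $\chi^2>k-1$, there is a $\hat\sigma\in[0,\infty)$ with $\ell'>0$ on $(0,\hat\sigma)$ and $\ell'<0$ on $(\hat\sigma,\infty)$.

THEOREM 1. *For every $K\ge1$ and $0<\varepsilon<1$ there is an $n_0$ such that the following hold whenever $k\ge2$, $1/K\le\theta\le Kk$ and $n\ge n_0$.*

a. *If $n\ge(4+\varepsilon)k^2$, then every sample of size $n$ is regular.*

b. *If $\varepsilon k^2\le n\le(4-\varepsilon)k^2$, then some sample of size $n$ has $\chi^2<k-1$, so that $\sigma=\infty$ is a strict local maximum, and yet $\ell(\sigma)\ge\ell(\infty)+k/n_0$ for some finite $\sigma$.*

The range of $\theta$ covers both a fixed total mutation rate and a fixed rate per allele. Part (a) puts no restriction on the counts. Alleles may be missing, and the sample may fit the model arbitrarily badly. Part (a) is proved in Appendix A and part (b) in Appendix B.

**3. The likelihood below the threshold.**

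3.1. *Samples with a few scarce alleles.* Fix $d_1,\dots,d_r\in(0,1]$. The sample *with deficits* $d_1,\dots,d_r$ has $n_j=\lfloor(1-d_j)n/k\rfloor$ for $j\le r$. Its remaining genes are divided as evenly as possible among the other alleles. Put

$$
\zeta=\frac{(n+\theta)k}{2\sigma},
$$

and for $0\le\zeta<1$ let $b(\zeta,d)$ be the root in $[0,1]$ of $(1-b)(1-\zeta b)=1-d$.

PROPOSITION 1. *Let $k\to\infty$ with $n/k^2\to\rho\in(0,\infty)$ and $1/K\le\theta\le Kk$. For the sample with deficits $d_1,\dots,d_r$, uniformly in $0\le\zeta\le2/3$,*

$$
\frac2k\,\frac{d\ell}{d\zeta}\ \longrightarrow\ s(\zeta)=\rho\sum_{j=1}^rb(\zeta,d_j)^2-\frac1{1+\zeta}.\tag{4}
$$

This explains the constant 4. A single deficit $d$ puts the sample on the boundary of the test (3) when $\rho d^2=1$, and then $s'(0)=2d-1$. The likelihood therefore bends the wrong way when an allele has less than half of its share. On that boundary, this is possible only if $\rho<4$.

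3.2. *Arbitrary shapes.* With many scarce alleles, the two terms in (4) can be made to cancel almost exactly on a whole interval. What is left over can be prescribed.

THEOREM 2. *Let $\Psi$ be continuous on $[0,1/2]$ with $\Psi(0)=0$, and let $\varepsilon>0$. There are $t,\rho_0>0$ with the following property. If $k\to\infty$, $n/k^2\to\rho\in(0,\rho_0)$ and $1/K\le\theta\le Kk$, then for all large $k$ some sample of size $n$ satisfies*

$$
\sup_{\sigma\ge nk}\left|\frac{\ell(\sigma)-\ell(\infty)}{tk}-\Psi\Big(\frac{nk}{2\sigma}\Big)\right|<\varepsilon .
$$

Taking $\Psi(\zeta)=\sin^2(2\pi M\zeta)$ and $\varepsilon=1/4$ gives the following.

COROLLARY 1. *For every $\theta>0$, every positive integer $M$ and all large $k$, some sample has a likelihood with at least $M$ local maxima in $(0,\infty)$.*

**4. Examples.**

4.1. *An irregular sample of sixteen genes.* Write $S_j=\sum_i(n_i-n/k)^j$. When $\chi^2=k-1$, the next term of (3) does not depend on $\theta$:

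$$
\ell(\sigma)=\ell(\infty)-\frac{k^4}{8\sigma^2}\Big(S_3+\frac{n-2k+3}{2k}S_2\Big)+o(\sigma^{-2}).\tag{5}
$$

The counts $(5,5,5,1)$ have $\chi^2=3=k-1$, and (5) gives $\ell(\sigma)-\ell(\infty)\sim240/\sigma^2$. Their MLE is therefore finite for every $\theta$, and the sample is irregular. The same holds for $(k+1,\dots,k+1,1)$ whenever $k\ge4$.

The classical bound $|S_3|\le(k-2)S_2^{3/2}/\sqrt{k(k-1)}$ [Wilkins (1944)] shows that the bracket in (5) is positive once $n>(2k-3)^2$. This agrees with the threshold in Theorem 1.

4.2. *Lyme disease and KIR data.* The two data sets of Buzbas and Joyce (2009) have homozygosity $h=0.288$ with $k=4$, and $h=0.172$ with $k=8$. If their frequencies are read as sample proportions, then $\chi^2=n(kh-1)$. By (3), both give a finite MLE for any $n\ge20$. The corresponding values of $4k^2$ are 64 and 256.

**5. Discussion.** For a regular sample, the MLE can be found by bisection on the score, and every likelihood ratio confidence set is an interval in $[0,\infty]$. Below the threshold, neither is guaranteed. A hill climbing algorithm may run off to $\sigma=\infty$ although a finite value is far more likely, and a confidence set may have many components. This instability is absent from population data. Sampling also affects the Bayesian alternative: since $\ell(\infty)$ is finite, a flat prior on $[0,\infty)$ gives an improper posterior for every sample.

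The results concern the worst sample, and we do not claim that irregular samples are probable under (1). The constant $n_0$ has not been made explicit. We have not treated $\sigma<0$ or joint estimation of $\theta$. The proof of part (a) uses a lower bound on $\theta$, and we do not know whether one is needed. In the infinite-alleles model, letting $\theta\to0$ produces a sequence of phase transitions in $\sigma$ [Feng (2009)].

## APPENDIX A: PROOF OF THEOREM 1(a)

We show that every stationary point of $\ell$ is a strict local maximum. The main tool is integration by parts, used as in Stein (1986). We also use the following consequence of the inequality of Brascamp and Lieb (1976). If a density on a convex set is proportional to $e^{-U}$ and $\nabla^2U\ge\lambda I$ with $\lambda>0$, then

$$
\operatorname{Var}f\le\lambda^{-1}E|\nabla f|^2 .\tag{6}
$$

**A.1. Notation and exact identities.** Put

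$$
\alpha=\theta/k,\qquad \mu=(n+\theta)/k,\qquad \tau=2\sigma/k^2,\qquad v=1/\tau ,
$$

so that $\zeta=\mu v$. The vector $y=k\mathbf x$ lies in $\mathcal S=\{y_i>0,\ \sum y_i=k\}$. Let $Q(y)=|y-\mathbf 1|^2=\sum y_i^2-k$, and consider the density on $\mathcal S$ proportional to $e^{\phi-\tau Q/2}$, where

$$
\phi(y)=\sum_i(a_i-1)\log y_i .
$$

The choice $a_i=\alpha$ is (1). We call it the *prior* and give it the subscript 0. The choice $a_i=n_i+\alpha$ is the law of the frequencies given the sample. We call it the *posterior* and give it the subscript 1. If $q$ and $V$ denote the mean and variance of $Q$, then

$$
\frac{d\ell}{d\tau}=\frac{q_0-q_1}2,\qquad\frac{d^2\ell}{d\tau^2}=\frac{V_1-V_0}4 .\tag{7}
$$

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Gradients and Laplacians are taken in the hyperplane containing $\mathcal S$. Let $g_v$ be the Gaussian density on this hyperplane with mean $\mathbf 1$ and covariance $vP$, and put $F(v)=\log\int_{\mathcal S}g_ve^\phi$. Then $\ell=F_1-F_0+\text{constant}$, and differentiation gives

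$$
\tau q=k-1+2vF',\qquad \tau^2V=2(k-1)+8vF'+4v^2F''.\tag{8}
$$

Products and quotients of vectors are coordinatewise, and a vector inside a matrix product stands for a diagonal matrix. Put $\omega=1-1/k$, $m_i=(a_i-1)/y_i^2$, $G=\nabla\phi=P(my)$ and $W=e^{-\phi}\Delta e^\phi$. Then

$$
\begin{gathered}
W=|G|^2-\omega\sum_i m_i,\qquad \nabla W=2P(\omega m/y-mG),\\
\Delta W=2\operatorname{tr}(PmPm)+\omega\sum_i\big(4m_iG_i/y_i-6\omega m_i/y_i^2\big).
\end{gathered}\tag{9}
$$

Also $e^{-\phi}\Delta^2e^\phi=W^2+W_2$, where $W_2=2G\cdot\nabla W+\Delta W$.

The function $e^\phi$ is integrable and is smooth near $\mathbf 1$, and $\partial_vg_v=\frac12\Delta g_v$. So for a fixed sample $F$ is smooth up to $v=0$, with $F'(0)=W(\mathbf 1)/2$ and $F''(0)=W_2(\mathbf 1)/4$. If $\bar m$ is the mean of the numbers $a_i-1$, then (9) gives

$$
\begin{aligned}
W(\mathbf 1)&=S_2-(k-1)\bar m,\\
W_2(\mathbf 1)&=-4S_3+(10-12/k-4\bar m)S_2+2(k-1)\bar m^2-6\omega(k-1)\bar m,
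\end{aligned}
$$

where $S_2,S_3$ are replaced by 0 for the prior. Subtracting the prior values proves (3) and (5).

Finally, put $\Phi=\sum a_i\log y_i-\tau Q/2$ and $D_i=y_i(\partial_i-k^{-1}\sum_ly_l\partial_l)$. Fixing the ratios of the coordinates other than $y_i$ defines the *$i$th segment* through $y$. On it, $y_i$ has conditional density proportional to $e^\Phi/(y_i(k-y_i))$, and $D_i=k^{-1}y_i(k-y_i)\,d/dy_i$. Since $e^\Phi$ vanishes at both ends, every $f$ smooth on $\bar{\mathcal S}$ satisfies

$$
E(D_if)=E(\xi_if),\qquad \xi_i=-D_i\Phi=\bar ay_i-a_i+\tau y_i(y_i-1-Q/k).\tag{10}
$$

Here $\bar a=\alpha$ for the prior and $\bar a=\mu$ for the posterior.

**A.2. Conventions and localization.** From now on $\mu\to\infty$, $2\le k\le C\mu$ and $1/K\le\theta\le Kk$. This covers all the results to be proved. The positive constants $c,C$ and all error terms are uniform in $k,\theta,\tau$ and the sample, subject to the stated hypotheses. Put

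$$
N=\mu+\tau,\qquad L=\log^2N,\qquad\eta=\mu^{-2/5}.
$$

An event is *typical* if it fails with probability at most $N^Ce^{-L}$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. Restricting to a typical event changes the mean of a function bounded by $N^C$ only negligibly.

LEMMA 1. *Under either law, the following are typical:*

i. *$\Phi(y)$ is within $kL$ of its maximum on $\mathcal S$;*

ii. *for every $i$, it is within $2L$ of its maximum on the $i$th segment through $y$;*

iii. *for every $i\ne j$, it is within $2L$ of its maximum when only $y_i,y_j$ are varied.*

PROOF. After conditioning and rescaling, each case concerns a density proportional to $e^\Phi\prod x_l^{-1}$ on the unit simplex with $r=k$ or $r=2$ coordinates. Here $\Phi=\sum A_l\log x_l-R$, with $A_l\ge N^{-2}$ and $\sum A_l\le N^3$, and $R$ is a convex quadratic with oscillation at most $N^4$. Let $x^*$ be the maximizer, and normalize $\Phi(x^*)=0$.

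For every $w$ in the simplex, $\Phi\big((1-N^{-5})x^*+N^{-5}w\big)\ge-1$. Hence $\int e^\Phi\prod x_l^{-1}\ge N^{-Cr}$.

Convexity of $R$ and stationarity at $x^*$ give

$$
e^{\Phi/2}\le\prod_l(s_le^{1-s_l})^{A_l/2},\qquad s_l=x_l/x_l^* .
$$

Each factor is at most 1, and its integral against $ds_l/s_l$ over $(0,\infty)$ is at most $CN^2$. Some coordinate is at least $1/r$. Splitting according to which one, and integrating over the others, gives $\int e^{\Phi/2}\prod x_l^{-1}\le N^{Cr}$.

Therefore $\Pr(\Phi<-rL)\le(N^Ce^{-L/2})^r$. A union bound finishes the proof. □

Let $U=\tau Q/2-\phi$ and $\mathcal A\psi=\nabla U\cdot\nabla\psi-\Delta\psi$. A subscript $B$ denotes conditioning on $B$.

LEMMA 2. *Let $B\subset\{\min_i y_i\ge1/5\}$ be typical. Up to negligible errors,*

$$
2F'=E_BW,\qquad4F''=\operatorname{Var}_BW+E_BW_2,\qquad E_B(f\mathcal A\psi)=E_B(\nabla f\cdot\nabla\psi),
$$

*where $f,\psi$ are polynomials of degree at most two with coefficients bounded by $N^C$.*

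PROOF. Let $J=\prod_i j(y_i)$, where $j$ is a fixed smooth function with values in $[0,1]$, equal to 0 below $1/20$ and to 1 above $1/10$. For $r=1,2$, integration by parts gives

$$
\int Je^\phi\,\partial_v^rg_v=2^{-r}\int g_v\,\Delta^r(Je^\phi),\qquad E(Jf\mathcal A\psi)=E\big(\nabla(Jf)\cdot\nabla\psi\big).
$$

The functions $g_v^{-1}\partial_v^rg_v$ and $e^{-\phi}\Delta^r(Je^\phi)$, and both integrands in the second identity, are bounded by $N^C$ on $\mathcal S$. We may therefore restrict to $B$, near which $J=1$. □

**A.3. The prior.**

LEMMA 3. *For all $\tau>0$,*

$$
\tau q_0\le9kL,\qquad V_0\ge\frac{cq_0^2}{kL^3}.\tag{11}
$$

*If $\tau\ge\mu^{2/3}$, then $F_0'=O(k)$, $F_0''=O(k^2)$, and*

$$
\tau q_0=(1+o(1))(k-1),\qquad V_0=(2+o(1))\,q_0/\tau.\tag{12}
$$

PROOF. By Lemma 1(iii), typically $\tau(y_i-y_j)^2/4\le2L$ for all $i,j$, and so

$$
\max_i|y_i-1|\le\sqrt{8L/\tau}.\tag{13}
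$$

If $\tau\ge\mu^{2/3}$, apply Lemma 2 with $B=\{\max_i|y_i-1|\le1/2\}$. On $B$, (9) shows that $W$ and $W_2$ are $O(k)$. This bounds $F_0'$ and $F_0''$. Then (8) gives (12), because $k/\tau^2\to0$.

Now let $\tau$ be arbitrary, and put $h=1+Q/k=\sum y_i^2/k\le\max_i y_i$. From (13), $q_0\le9kL/\tau$ and $q_0\le3k\sqrt{L/\tau}$. Hence

$$
\tau(1+\tau)q_0^2\le Ck^2L^2.\tag{14}
$$

Define $\mathcal D=\sum y_iD_i$, so that $\mathcal Dy_i=y_i(y_i-h)$, and

$$
\Gamma=\sum_iy_i(y_i-h)^2=\frac1k\sum_{i<j}y_iy_j(y_i-y_j)^2 .
$$

Direct calculation gives

$$
\mathcal DQ=2\Gamma,\qquad\mathcal D\Gamma=3\sum_iy_i(y_i-h)^2(y_i+h)-4h\Gamma\le3\Gamma\max_iy_i .
$$

By (10), $E(\mathcal Df)=E(Zf)$, where $Z=\tau\Gamma+\beta Q-(k-1)$ and $\beta=\alpha+1/k$. Our assumptions on $\theta$ give $\beta\le C\alpha\le C$. Taking $f=1,Q,Z$ in turn yields

$$
EZ=0,\qquad\operatorname{Cov}(Q,Z)=2E\Gamma,\qquad EZ^2\le E\big[(3\tau\max_i y_i+2\beta)\Gamma\big].\tag{15}
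$$

We claim that

$$
E\Gamma\ge\frac{c(1+\tau)q_0^2}{kL^2}\qquad\text{and}\qquad E\Gamma\ge\frac cN.\tag{16}
$$

Since $EZ=0$, either $\tau E\Gamma\ge k/4$ or $\beta q_0\ge k/4$. In the first case (16) follows from (14).

In the second case $q_0\ge ck$, and so $\tau\le CL$. Given all coordinates except $y_i,y_j$, the variable $T=(y_i-y_j)^2/(y_i+y_j)^2$ has density proportional to $T^{-1/2}(1-T)^{\alpha-1}e^{-\lambda T}$ for some $\lambda\ge0$. The ratio $E[T(1-T)]/E(T^2)$ is the mean of the decreasing function $(1-T)/T$ under the law weighted by $T^2$. It therefore increases with $\lambda$, and it equals $2\alpha/3$ at $\lambda=0$. Consequently,

$$
E\Gamma\ge\frac\alpha{6k}E\sum_{i<j}(y_i-y_j)^4\ge\frac\alpha6E\sum_i(y_i-1)^4\ge\frac{\alpha q_0^3}{24k^2}\ge\frac{cq_0^2}k .
$$

The third inequality uses Hölder's inequality with $\sum|y_i-1|\le2k$, followed by Jensen's inequality. This proves (16).

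By (13), (15) and (16), $EZ^2\le CL(1+\tau)E\Gamma$. The Cauchy–Schwarz inequality gives $V_0\ge4(E\Gamma)^2/EZ^2$, and (11) follows. □

**A.4. Concentration of the posterior.** All expectations now refer to the posterior. Let $u$ maximize $\Phi$ on $\mathcal S$, and put $\delta=y-u$. Since $\xi_i(u)=0$,

$$
a_i/u_i=\lambda+\tau u_i,\qquad\lambda=\mu-\tau-\tau Q(u)/k.\tag{17}
$$

Substituting in (10) gives the exact identity

$$
\xi_i=\kappa_i\delta_i-\frac\tau k\,y_i\big(Q-Q(u)\big),\qquad\kappa_i=\lambda+\tau(y_i+u_i).\tag{18}
$$

LEMMA 4. *Suppose that $\tau\min\{q_1,Q(u)\}\le9kL$. Then $\tau Q(u)\le CkL$, and typically*

$$
\tau Q(y)\le CkL,\qquad|\delta_i|\le\eta(1+u_i)\quad\text{for all }i.
$$

*If in addition $\tau\le\mu/2$ or $u_i\ge1/4$, then $|E\delta_i|\le\eta^2(1+u_i)$.*

PROOF. The set $\Omega=\{\Phi\ge\Phi(u)-kL\}$ is typical. On it $\tau|\delta|^2\le2kL$, by strong concavity. It contains $u$ and, by Markov's inequality, a point with $Q\le2q_1$. Hence $\tau Q\le CkL$ throughout $\Omega$.

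Take $y\in\Omega$ satisfying Lemma 1(ii). Let $y^*$ maximize $\Phi$ on the $i$th segment through $y$, and put $t=y_i^*$. Then $y^*\in\Omega$ and $\xi_i(y^*)=0$. So $t$ and $u_i$ are the positive roots of $\tau z^2+\lambda' z=a_i$ for two values of $\lambda'$ in $[\mu-\tau-CL,\mu-\tau]$. This root satisfies

$$
\Big|\frac{dz}{d\lambda'}\Big|=\frac z{\tau z+a_i/z},\qquad a_i/z\ge\lambda' .
$$

If $\tau\le\mu/2$ then $\lambda'\ge cN$, and otherwise $\tau\ge cN$. In both cases $|t-u_i|\le C(L/N)(1+u_i)$.

The function $\Phi-(a_i\log y_i-\tau y_i^2/2)$ is concave along the segment. Using $s-1-\log s\ge(\sqrt s-1)^2$, we obtain

$$
2L\ge\Phi(y^*)-\Phi(y)\ge\frac{a_i}t\big(\sqrt{y_i}-\sqrt t\big)^2+\frac\tau2(y_i-t)^2 .
$$

The same two cases now give $|\delta_i|\le C\sqrt{L/N}\,(1+u_i)$.

Taking expectations in (18) and using this bound,

$$
(a_i/u_i+\tau u_i)\,|E\delta_i|\le\tau E\delta_i^2+CL(1+u_i)\le CL(1+u_i)(1+\tau u_i/N).
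$$

Under the additional hypothesis, $a_i/u_i+\tau u_i\ge c(N+\tau u_i)$. Since $L/N=o(\eta^2)$, the lemma follows. □

**A.5. Stationary points with $\tau\le\mu/2$.**

LEMMA 5. *Suppose that $k\le\mu/4$, $\tau\le\mu/2$ and $q_0=q_1=q$. Then $V_1<V_0$ for large $\mu$.*

PROOF. By (11), Lemma 4 applies, and $\lambda=\mu-\tau+O(L)\ge\mu/3$. Since $q_0$ decreases in $\tau$, (12) gives $q\ge ck/\mu$. Thus $\eta^4k=o(q)$, and

$$
\sqrt{Q(u)}\le|Ey-\mathbf 1|+|E\delta|\le\sqrt q+\eta^2\big(2\sqrt k+\sqrt{Q(u)}\big)
$$

implies $Q(u)\le(1+o(1))q$.

Put $Y=1+\sqrt q$. Typically $y_i\le(1+o(1))Y$ and $\kappa_i\ge(1-o(1))(\mu-\tau+2\tau y_i)$ for every $i$. Hence

$$
\frac{y_i}{\kappa_i}\le(1+o(1))\,w,\qquad w=\frac Y{\mu-\tau+2\tau Y}.\tag{19}
$$

Let $p(s)=(s-2)/(\lambda+\tau s)$ and $p_i=p(y_i+u_i)$, and define

$$
S=\sum_iy_ip_i,\qquad T=\sum_iD_ip_i=\sum_iy_i(1-y_i/k)\,p'(y_i+u_i).
$$

By (18),

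$$
Q-Q(u)=\sum_ip_i\kappa_i\delta_i=\sum_ip_i\xi_i+\frac\tau k\big(Q-Q(u)\big)S .
$$

Multiply by $Q-q$, take expectations and apply (10). This gives

$$
\begin{aligned}
V_1={}&2E\sum_i\frac{y_i}{\kappa_i}(y_i+u_i-2)(y_i-1)-\frac2kE(QS)\\
&+\operatorname{Cov}\Big(Q,\ T+\frac\tau k\big(Q-Q(u)\big)S\Big).
\end{aligned}\tag{20}
$$

By (19) and the Cauchy–Schwarz inequality, the first term is at most $(4+o(1))wq$.

As functions of $(y_i,u_i)\in[0,\infty)^2$, the summands of $S$ and $T$ have second derivatives $O(1/\mu)$, because $\kappa_i\ge\mu/3$ and $\tau y_i\le\kappa_i$. Expand them at $(1,1)$. The linear terms sum to zero, so for a constant $T_0$,

$$
|S|+|T-T_0|\le C\big(Q+Q(u)\big)/\mu .
$$

Typically $\tau|Q-Q(u)|/k\le CL$. The other two terms of (20) are therefore bounded, up to a negligible error, by

$$
\frac C{k\mu}(V_1+q^2)+\frac{CL}\mu\big(V_1+q\sqrt{V_1}\big)\le o(V_1)+\frac{CL^3q^2}{k\mu}.
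$$

The last term is $o(V_0)$ by (11). Thus

$$
V_1\le(4+o(1))\,wq+o(V_0).
$$

If $\tau\le\mu^{2/3}$, monotonicity of $q_0$ and (12) give $q\ge ck\mu^{-2/3}$. Since $w\le2Y/\mu$, (11) gives

$$
\frac{wq}{V_0}\le\frac{CL^3k}\mu\Big(\frac1q+\frac1{\sqrt q}\Big)\le CL^3\mu^{-1/6}\to0 .
$$

If $\mu^{2/3}\le\tau\le\mu/2$, (12) gives $4wq/V_0=(1+o(1))\,2\tau w$. It also gives $\tau Y\le\mu/2+(1+o(1))\sqrt{\mu k/2}\le\mu$. Hence $2\tau w\le4/5$. In both cases $V_1<V_0$. □

**A.6. The likelihood for $\tau\ge\mu/2$.** In this range the two variances in (7) can agree to leading order, so we differentiate in $v$ instead. Write $u=\mathbf 1+\zeta e$, where $\sum e_i=0$. Then (17) becomes

$$
\frac{a_i}{\mu u_i}=1+e_i-\frac{\zeta|e|^2}k.\tag{21}
$$

LEMMA 6. *Suppose that $\zeta\le2$, $\min_i u_i\ge1/4$ and $|e|^2\le Ck/\mu$. Put $\gamma_i=a_i/(\mu u_i^2)$. Then*

$$
2\frac{d\ell}{d\zeta}=\mu|e|^2-\frac{k-1}{1+\zeta}+o(k),\tag{22}
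$$

$$
2\frac{d^2\ell}{d\zeta^2}=\frac{k-1}{(1+\zeta)^2}-2\mu\sum_i\frac{\gamma_ie_i^2}{1+\zeta\gamma_i}+o(k).\tag{23}
$$

PROOF. By Lemma 3, $F_0$ contributes $o(k)$ to both derivatives. The hypotheses and (21) give $u_i\le C$, $0<\gamma_i\le C$ and $|\gamma-\mathbf 1|\le C\sqrt{k/\mu}$. Since $\tau Q(u)=\mu\zeta|e|^2\le Ck$, Lemma 4 applies. We work on the typical convex set $B=\{|\delta_i|\le\eta(1+u_i)\text{ for all }i\}$.

Write $\simeq$ between vectors whose difference has norm $O(\eta^2\sqrt k)$ on $B$. Both $e$ and $\delta$ have norm $O(\eta\sqrt k)$. In an inner product of vectors of that size, a replacement under $\simeq$ costs $O(\eta^3k)=o(k/\mu)$.

Put $z_i=N\gamma_ie_i/(\tau+\mu\gamma_i)$. Then

$$
E_B\delta\simeq0,\qquad\gamma\delta\simeq\delta,\qquad P(\gamma e)\simeq\gamma e,\qquad Pz\simeq z .
$$

The last two relations hold because the coordinate sums of $\gamma e$ and $z$ are $O(|\gamma-\mathbf 1||e|)=O(k/\mu)$. Taylor's formula gives

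$$
m_i=\mu(\gamma_i+O(\eta)),\qquad m_iy_i=a_i/u_i-\mu\gamma_i\delta_i+O(\mu\eta^2).
$$

By (21), $P(a/u)=\mu e$. Using (9) and $\nabla U=\mu e+\tau\delta-G$, we obtain

$$
G/\mu\simeq e-\delta,\qquad\nabla U/N\simeq\delta,\qquad\nabla W/\mu^2\simeq2\delta-2\gamma e.\tag{24}
$$

Since $|m/\mu-\mathbf 1|=O(\eta\sqrt k)$, we also have

$$
\omega\sum_i m_i=\mu\big(k-1+o(k)\big),\qquad\Delta W=\mu^2\big(2(k-1)+o(k)\big).\tag{25}
$$

Lemma 2 with $f=1$ and $\psi=|\delta|^2/2$ shows that $E_B(\nabla U\cdot\delta)=k-1$, up to a negligible error. Writing $r=\mu/N=\zeta/(1+\zeta)$, we get $\mu E_B|\delta|^2=(k-1)r+o(k)$. Hence (24) and (25) give

$$
\begin{aligned}
E_BW/\mu&=\mu|e|^2-(k-1)(1-r)+o(k),\\
E_BW_2/\mu^2&=-4\mu\sum_i\gamma_ie_i^2+(k-1)(2-4r)+o(k).
\end{aligned}\tag{26}
$$

The first line and Lemma 2 prove (22).

It remains to find $\operatorname{Var}_BW$. Take

$$
f=|\delta|^2-2(\gamma e)\cdot\delta,\qquad\psi=\big(|\delta|^2/2-2z\cdot\delta\big)/N .
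$$

The Hessian of $U$ is $P(\tau I+m)P$, so

$$
\nabla\mathcal A\psi=P(\tau I+m)\nabla\psi+\nabla U/N\simeq2\delta-2\gamma e\simeq\nabla f .
$$

On $B$ this Hessian is at least $\tau/2\ge\mu/4$ in the directions of the hyperplane. By (6), the functions $W/\mu^2$, $f$ and $\mathcal A\psi$ have standard deviations $O(\eta\sqrt{k/\mu})$. Their differences have standard deviations $O(\eta^2\sqrt{k/\mu})$. Therefore, using Lemma 2 once more,

$$
\begin{aligned}
\mu^{-2}\operatorname{Var}_BW&=\mu^2\operatorname{Cov}_B(f,\mathcal A\psi)+o(k)\\
&=\mu^2E_B(\nabla f\cdot\nabla\psi)+o(k)\\
&=2(k-1)r^2+4\mu\sum_i\frac{\zeta\gamma_i^2e_i^2}{1+\zeta\gamma_i}+o(k).
\end{aligned}
$$

Adding the second line of (26) gives $4F_1''/\mu^2$, and (23) follows. □

LEMMA 7. *Suppose that $\mu\ge(4+\varepsilon)k$, $\tau\ge\mu/2$ and $|d\ell/dv|\le1$. Then $d^2\ell/dv^2<0$ for large $\mu$.*

PROOF. We first verify the hypotheses of Lemma 6. By Lemma 3, $F_1'=O(k)$. So (8) gives $\tau q_1\le k+O(1)$, and hence $q_1\le1/2+o(1)$. Lemma 4 applies, and since $|Ey_i-1|\le\sqrt{q_1}$, it gives $1/4\le u_i\le2$.

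Let $B$ be as in the previous proof. Lemma 2 gives $E_BW=O(k)$, and $\sum|m_i|\le C\mu k$ on $B$. Therefore

$$
|E_BG|^2\le E_B|G|^2\le C\mu k .
$$

On the other hand, Lemma 4 gives $E_B(m_iy_i)=a_i/u_i+O(a_i\eta^2+1)$, and (21) gives $a_i\le2\mu(1+|e_i|)$. Thus

$$
|E_BG-\mu e|\le C\mu\eta^2\big(\sqrt k+|e|\big).
$$

The last two displays imply $|e|^2\le Ck/\mu$, as required.

Now (22) gives

$$
\mu|e|^2=(1+o(1))\frac{k-1}{1+\zeta},\qquad\text{so}\qquad\max_i|e_i|\le(4+\varepsilon)^{-1/2}+o(1).\tag{27}
$$

By (21), $\gamma_i=(1+e_i)/(1+\zeta e_i)+o(1)$. Substituting this and (27) into (23) yields

$$
2\frac{d^2\ell}{d\zeta^2}=-\mu\sum_ie_i^2\,\frac{1+\zeta+2e_i}{(1+\zeta)(1+\zeta+2\zeta e_i)}+o(k).
$$

By (27), $1+2e_i$ is bounded away from zero, so each fraction is at least a positive constant. Also $\mu|e|^2\ge ck$. The right side is therefore negative. □

PROOF OF THEOREM 1(a). Take $n_0$ large. By (7) and Lemmas 5 and 7, the second derivative of $\ell$ is negative at every stationary point in $(0,\infty)$. At a stationary point this sign is the same in each of our parametrizations. Hence there is at most one stationary point, and it is a maximum.

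If $\chi^2>k-1$, then $d\ell/dv>0$ near $v=0$ by Appendix A.1, and the sample is regular.

If $\chi^2<k-1$, then $d\ell/dv<0$ for small $v>0$. The same holds if $\chi^2=k-1$: in that case $d\ell/dv$ vanishes at 0, and Lemma 7 makes it strictly decreasing nearby. A first positive zero of $d\ell/dv$ would have $d^2\ell/dv^2\ge0$, which is impossible. So $d\ell/d\sigma>0$ throughout, and the sample is again regular. □

## APPENDIX B: PROOFS OF PROPOSITION 1, THEOREM 1(b) AND THEOREM 2

PROOF OF PROPOSITION 1. We have $a_j/\mu=1-d_j+O(1/k)$ for $j\le r$, and $a_j/\mu=1+O(1/k)$ otherwise. For $\zeta>0$, equation (21) gives

$$
\frac{a_i-a_j}\mu=(e_i-e_j)\Big(u_i+\frac{\zeta a_j}{\mu u_j}\Big).
$$

Let $i$ be an allele with the largest count. Then $e_i$ is the largest coordinate of $e$, so $u_i\ge1$ and

$$
0\le e_i-e_j\le(a_i-a_j)/\mu\qquad\text{for all }j .
$$

Averaging over $j$ gives $e_i=O(1/k)$. It follows that $e_j=O(1/k)$ for $j>r$, and that $|e|=O(1)$.

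By (21), every $e_j>-1$, so $u_j\ge1/3$. For $j\le r$, the same equation gives

$$
(1+e_j)(1+\zeta e_j)=1-d_j+O(1/k).
$$

The left side has derivative at least $1/3$ for $e_j\ge-1$. Hence $e_j=-b(\zeta,d_j)+O(1/k)$, uniformly in $\zeta$. Since $\mu/k\to\rho$, (4) follows from (22). The value $\zeta=0$ is included by continuity. □

PROOF OF THEOREM 1(b). If no $n_0$ worked, there would be a sequence of counterexamples, with $n_0\to\infty$, along which $n/k^2\to\rho\in[\varepsilon,4-\varepsilon]$. It suffices to find samples along such a sequence that eventually have $\chi^2<k-1$ and $\sup\ell\ge\ell(\infty)+ck$.

Choose an integer $r$ with $1<\rho r<4$, and put $d_*=(\rho r)^{-1/2}\in(1/2,1)$. Let $s_d$ be the limit (4) for $r$ deficits all equal to $d$. Since $b(\zeta,d)=d-\zeta d(1-d)+O(\zeta^2)$,

$$
s_{d_*}(0)=0,\qquad s_{d_*}'(0)=2d_*-1>0 .
$$

Thus $\int_0^{\zeta_0}s_{d_*}>0$ for some $\zeta_0\in(0,1/2)$. For $d$ slightly below $d_*$ this integral remains positive, while $s_d(0)<0$.

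Apply Proposition 1 with this $d$. For large $k$ the derivative at $\zeta=0$ is negative, so $\chi^2<k-1$ by (3). Integrating (4) shows that the log likelihood at $\zeta_0$ exceeds $\ell(\infty)$ by at least $ck$. □

PROOF OF THEOREM 2. By uniform approximation, we may assume that $\Psi$ is a polynomial. Let $\mathcal C(p)=\sum_jC_jp^j$ be the generating function of the Catalan numbers. It satisfies $\mathcal C=1+p\,\mathcal C^2$, so $\mathcal C(p)^2=\sum_jC_{j+1}p^j$.

The substitution $p=\zeta/(1+\zeta)^2$ maps $[0,1/2]$ bijectively onto $[0,2/9]$. Under it,

$$
\mathcal C(p)=1+\zeta,\qquad b(\zeta,d)=\frac{d\,\mathcal C(pd)}{1+\zeta}.
$$

Let $\nu$ be the sum of point masses of weight $\rho d_j^2$ at the points $d_j$. Then (4) reads

$$
(1+\zeta)^2s(\zeta)=\int\mathcal C(px)^2\,\nu(dx)-\mathcal C(p).\tag{28}
$$

Let $\nu_*$ have an atom of weight $1/4$ at 1 and density $\frac38x^{-1/2}$ on $(0,1)$. Its moments are

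$$
\int x^j\,\nu_*(dx)=\frac14+\frac3{4(2j+1)}=\frac{j+2}{2(2j+1)}=\frac{C_j}{C_{j+1}} .
$$

So the right side of (28) vanishes identically when $\nu=\nu_*$.

Next, the functions $p\mapsto\int_0^1\mathcal C(px)^2g(x)\,dx$, with $g$ continuous, are dense in the continuous functions on $[0,2/9]$. Indeed, a signed measure that annihilates all of them annihilates $\mathcal C(px)^2$ for every $x\in[0,1]$. Expanding in $x$ shows that all its moments vanish, so it is zero. We may therefore choose a continuous $g$ with

$$
\Big|\int_0^1\mathcal C(px)^2g(x)\,dx-2(1+\zeta)^2\Psi'(\zeta)\Big|<\varepsilon\qquad(0\le\zeta\le1/2).
$$

Choose $t>0$ with $t\max|g|\le3/8$. Then $\nu_*+tg(x)\,dx$ is a positive measure.

Approximate this measure by one with finite support in $(0,1]$. For all sufficiently small $\rho$, round the weight at each support point $d$ to a multiple of $\rho d^2$. The functions $x\mapsto\mathcal C(px)^2$ are uniformly bounded and uniformly Lipschitz, so these two steps can be made to change (28) by less than $\varepsilon t$. The resulting deficits satisfy

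$$
|s(\zeta)-2t\Psi'(\zeta)|<2\varepsilon t\qquad(0\le\zeta\le1/2).
$$

For $\sigma\ge nk$, the quantities $\zeta$ and $nk/(2\sigma)$ differ by $O(1/k)$, and $d\ell/d\zeta=O(k)$ on $[0,2/3]$. Integrating (4) now bounds the supremum in Theorem 2 by $\varepsilon/2+o(1)$. □
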